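# Approximating Optimal Commitment Without Signals in Turn-Based Stochastic Games Is No Harder Than Solving Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When the leader in a discounted stochastic game may use the whole history but cannot send signals, finding her optimal commitment is NP-hard, even in turn-based games. Known approximation schemes unroll the game, so their running time grows with $1/(1-\gamma)$, where $\gamma$ is the discount factor. We remove this dependence. Given a turn-based game and the follower's zero-sum values, our algorithm finds a commitment within $\epsilon$ of optimal against an exactly best-responding follower, with utilities normalized to $[0,1]$. Its running time is polynomial in $1/\epsilon$ and the input length, with $\gamma$ written in binary. Conversely, error $1/3$ is enough to solve turn-based zero-sum games, so the two problems are polynomial-time equivalent. The algorithm also handles pure commitments in simultaneous-move games, and deterministic policies in discounted MDPs with one constraint. It extends to mixed commitments in simultaneous-move games if at each state some player has boundedly many actions, a near-optimal threat is given, and the follower only needs to best respond approximately.

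## 1 Introduction

In a two-player normal-form game, a leader can find her best commitment by linear programming (Conitzer and Sandholm 2006; von Stengel and Zamir 2010). When the game unfolds over time, she can also make promises and threats, and using them well may require a very long schedule.

| State | Mover | First action | Second action |
|---|---|---|---|
| S | follower | Stay: $(0,0)$; go to W | Quit: $(0,t)$ forever |
| W | follower | Rest: $(0,0)$; go to L | Work: $(1,0)$ forever |
| L | leader | Pay: $(0,1)$; go to W | Fire: $(0,0)$ forever |

Figure 1: Game used in Examples 1 and 2. The leader's payoff is listed first, and play starts in S.

**Example 1.** *Take $t=1/4$ in Figure 1, and multiply discounted sums by $1-\gamma$. Suppose the leader commits to paying for the first $k$ rests and to firing the follower if he rests again. If he stays, rests $k$ times and then works, he gets $\gamma^2(1-\gamma^{2k})/(1+\gamma)$ and she gets $\gamma^{2k+1}$. As $\gamma\to1$, the smallest $k$ that keeps him from quitting is about $\ln 2/(2(1-\gamma))$, and her utility tends to $1/2$. She cannot do better in the limit, because her utility plus twice his is at most $1$. The length of this schedule can be exponential in the number of bits of $\gamma$.*

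Letchford et al. (2012) classified commitment in stochastic games by the leader's memory and by whether she can send signals. For unlimited memory without signals, they proved NP-hardness by adapting a KNAPSACK reduction of Letchford and Conitzer (2010). Their reduction uses a turn-based game. They gave an approximation algorithm only for a leader who can signal. Later algorithms with signals include those of Zhang, Cheng, and Conitzer (2023) and Gan and Majumdar (2025).

Without signals, the closest results are the approximation schemes of Bošanský et al. (2015) for turn-based trees, of Aradhye, Bošanský, and Hlaváček (2021) for acyclic graphs, and of McMahan (2024) for deterministic policies in constrained MDPs. On a discounted game, such schemes perform on the order of $1/(1-\gamma)$ backups or more. A running time logarithmic in the horizon is known for repeated games, which have one state (Collina, Arunachaleswaran, and Kearns 2023).

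We show that, for turn-based games, approximating the optimal commitment is exactly as hard as computing the leader's strongest threat. Figure 2 summarizes our guarantees. The discount factor enters them only through its number of bits.

| Game | Commitment | Follower's response | Extra input | Time polynomial in input length and |
|---|---|---|---|---|
| turn-based | mixed | exact | zero-sum values | $1/\epsilon$ (Th 2) |
| simultaneous | pure | exact | turn-based zero-sum values | $1/\epsilon$ (Th 2) |
| simultaneous, one player has $O(1)$ actions at each state | mixed | within $3\delta$ | $\delta$-optimal threat | $1/\epsilon$, $1/\delta$ (Th 4) |

Figure 2: Overview of the approximation results.

In the first row, the KNAPSACK reduction rules out a running time polynomial in $\log(1/\epsilon)$ unless P = NP, and Theorem 3 shows that the zero-sum problem cannot be avoided. A recent preprint (arXiv:2612.28612) reports a polynomial-time algorithm for approximating zero-sum values to any given number of bits. That algorithm would supply the extra input of Theorem 2. None of our proofs depends on it.

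We use several known ideas. Describing continuations by promised utilities is standard (Abreu, Pearce, and Stacchetti 1990), and rounding only the leader's utility follows the schemes cited above. Our replacement of a long walk by a few repeated cycles is modeled on linear path schemes for counter systems (Blondin et al. 2015). Our compression of random schedules combines Carathéodory recombination (Litterer and Lyons 2012) with repeated squaring, in the spirit of Rozenman and Vadhan (2005). The final rounding is a Shapley–Folkman argument (Starr 1969).

## 2 Stochastic games

A game has finitely many states. In state $s$, the leader chooses an action $a$ and the follower chooses an action $b$, each from a finite set. They receive $r_1(s,a,b)$ and $r_2(s,a,b)$ in $[0,1]$, and the next state is drawn from $P(\cdot\mid s,a,b)$. Both players observe all past states and actions. Player $i$'s utility is the expectation of $(1-\gamma)\sum_{t\ge0}\gamma^t r_i$. All data, including $\gamma\in(0,1)$, are rationals written in binary. The game is *turn-based* if at every state one of the players has a single action.

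A commitment maps histories to distributions over the leader's actions. As usual, the follower breaks ties in her favor, so we may take his response to be pure. OptCom is the supremum of her utility over commitments and pure best responses. Our algorithms output *controllers*: programs of polynomial size that use polynomial memory and polynomial time per round.

The *threat values* $\varphi$ are the unique solution of

$$\varphi(s)=\min_a\max_b F(s,a,b),\qquad F(s,a,b)=(1-\gamma)r_2(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)\varphi(s').$$

They are the values of the turn-based zero-sum game in which the leader moves first in each round, so they are rationals of polynomial length. If the original game is turn-based, they are the follower's minmax values.

## 3 Commitment and signals

One might try to solve the problem with signals and then round the signals away. This fails even when each signal has almost no effect on either utility.

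**Example 2.** *Change Figure 1 so that Pay leads to S, and take $t=(1-\gamma)/4$ with $\gamma^2\ge1/2$. At W, a leader with signals can recommend Rest or Work by a fair coin, and fire the follower if he rests when told to work. Staying is then worth at least $\gamma^2(1-\gamma)/2\ge t$ to him, and she gets $1-O(1-\gamma)$. The utilities after the two signals differ by $O(1-\gamma)$. Without signals, the follower knows at S whether he is about to work, and in that case he prefers to quit. So* OptCom $=0$.

We must therefore keep every incentive constraint exact. It is convenient to do so in a model with binary moves, to which we reduce games in Section 6.

**Processes:** A *process* has $n$ nodes, one of which is the root. Each leaf carries a pair of payoffs in $[0,1]^2$. Every other node $v$ has two edges, leading to $v_0$ and $v_1$, and a set $X_v\subseteq[0,1]$. This set is either $\{0,1\}$ or a closed interval with rational endpoints, possibly a single point. There is a rational $H>1$, written in binary, such that every cycle contains a node that must move to a leaf with probability $1/H$.

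A *plan* assigns a number $x\in X_v$ to each history ending at a non-leaf $v$. Edge 1 is then taken with probability $x$, and edge 0 otherwise. We consider only histories of positive probability. Under any plan, play lasts more than $nj$ moves with probability at most $(1-1/H)^j$, so its expected length is at most $nH$.

Let $u(h)$ and $w(h)$ be the expected payoffs of the leader and the follower given history $h$. From now on, "utility" means $u$. Let $w^*(v)$ be the largest value of $w$ over all plans from $v$. The *cost* of a history $h$ ending at $v$ is $d(h)=w^*(v)-w(h)$. It is zero at leaves, and elsewhere it satisfies

$$d(h)=c_v(x)+(1-x)d(h0)+x\,d(h1),\tag{1}$$

where $c_v(x)=w^*(v)-(1-x)w^*(v_0)-xw^*(v_1)\ge0$. Thus $d(h)$ is the expected sum of the future terms $c_v(x)$.

Each node has a rational *cap* $\kappa_v\in[0,1]$. A plan is *feasible* if $d(h)\le\kappa_v$ whenever $h$ ends at $v$. We want a feasible plan of nearly maximum utility.

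**Free plans:** A plan of cost zero is *free*. Free plans exist from every node and are feasible. Both $w^*$ and a best free plan can be found by solving MDPs, which takes polynomial time. Switching to a free plan at any set of histories raises no cost, and so preserves feasibility.

Let $c_{\min}$ be the smallest nonzero value of $|w^*(v_0)-w^*(v_1)|$, or $1$ if there is none. Every $x\in X_v$ is within $c_v(x)/c_{\min}$ of a choice in $X_v$ at which $c_v$ vanishes. Make this replacement at every history and couple the two plays. For $h$ ending at $v$, this shows that

$$\text{the best free plan from }v\text{ has utility at least }u(h)-d(h)/c_{\min}.\tag{2}$$

**Surprises and runs:** At each history, the more likely edge is the *main* edge, with ties going to edge 0. Taking the other edge is a *surprise*. A *run* is a maximal stretch of play without a surprise.

**Tables and stubs:** An *entry* is a triple $(v,u,d)$, with $u\in[0,1]$ and $0\le d\le\kappa_v$, together with a feasible plan from $v$ of utility at least $u$ and cost at most $d$. A *table* is a finite set of entries that includes one of cost zero at every node.

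A *stub* is a plan cut off at a bounded stopping time, with an entry for the current node attached wherever it is cut. Its utilities and costs are computed backward from the numbers in those entries, and it is feasible if these costs obey the caps. A *$j$-stub* is cut no later than immediately after its $j$-th surprise.

## 4 Skipping long stretches of play

Play can be long because a single run is long, or because there are many surprises. Lemma 2 handles the first case with exact caps. Lemma 3 handles the second case, but needs room under the caps. Lemma 1 shows that this room is available in all but a few runs. Constants in $O(\cdot)$ are absolute.

### 4.1 Making room under the caps

Fix $\rho\in(0,1/4)$. Call a history $h$ ending at $v$ *tight* if $d(h)>(1-\rho/2)\kappa_v$.

**Lemma 1.** *Consider a feasible plan that is free after a bounded number of moves, and let $k=\lceil\log_2(1/\rho)\rceil$. By switching to free plans at some histories, we can lose at most $2n\rho$ in utility and ensure that the expected number of runs containing a tight history is at most $2nk$.*

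*Proof.* Fix a node $v$ with $\kappa_v>0$. Call a history *high* if it ends at $v$ and has cost at least $\kappa_v/2$ in the original plan. There are finitely many high histories.

For a high history $h$, let $A(h)$ contain, on each path from $h$, the first high history that comes at least $k$ surprises later. Each member of $A(h)$ has conditional probability at most $2^{-k}\le\rho$. Call $h$ *covered* if $A(h)$ has conditional probability at least $1/2$.

Start with $Y_v=\emptyset$ and examine the covered histories from longest to shortest. If the conditional probability of reaching $Y_v$ from $h$ is below $\rho$, add members of $A(h)$ one at a time until it is at least $\rho$. It is then at most $2\rho$.

Consider the histories at which something was added and which have no ancestor with that property. Their subtrees are disjoint and contain $Y_v$, and nothing was added to these subtrees afterward. Hence $Y_v$ is reached with probability at most $2\rho$.

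Now switch to a free plan on first reaching $\bigcup_vY_v$. This loses at most $2n\rho$. The cost of a covered history at $v$ falls by at least $\rho\kappa_v/2$. So every tight history of the new plan was high and uncovered in the old one.

After an uncovered history, the probability of seeing a high history at the same node $k$ or more surprises later is below $1/2$. The expected number of runs with an uncovered history at $v$ is therefore at most $k(1+1/2+1/4+\cdots)=2k$. Summing over $v$ completes the proof. □

### 4.2 Long runs

Throughout, $D$ is a common denominator of the numbers $w^*(v)$, the caps, and the costs in the table.

**Lemma 2.** *Given a table and $\eta>0$, we can compute new entries such that every feasible 1-stub of utility $u$ and cost $d$ is matched by an entry at the same node with utility at least $u-\eta$ and cost at most $d$. The time is polynomial in $1/\eta$, $\log D$, and the sizes of the process and the table. The new costs are multiples of $1/(DZ)$, where the integer $Z$ depends only on the process and $\eta$, and has length polynomial in the size of the process and $1/\eta$.*

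*Proof.* Let $1/\theta$ be a large integer and put $\Lambda=\ln(1/\theta)+1$. Our total loss will be $O(\theta\Lambda)$, and we choose $\theta$ to make it at most $\eta$. Define *milestones* by $k_0=0$, $k_1=1$ and $k_{i+1}=\lceil(1+\theta)k_i\rceil$ for $i\ge1$. We first turn the stub into a walk with a short description, and then show how to search for such walks.

**Arcs:** Let $\Gamma$ consist of $1/2$, the numbers $k_i\theta/(nH)\le1/2$, and $\min(x,1-x)$ for all endpoints $x$ of the sets $X_v$. Replace each surprise probability $p\notin\Gamma$ by one of its two neighbors in $\Gamma$. Both are permitted. Since cost is affine in $p$, we can choose one that does not raise the cost at that history, and then no cost rises anywhere.

The change is at most $\theta p+\theta/(nH)$. Along the run, the expected sum of the $p$'s is at most $1$ and the expected length is at most $nH$. So we lose $O(\theta)$.

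An *arc* consists of a node, a main edge, a permitted $p\in\Gamma$, and an entry for the other edge. There are polynomially many arcs. An arc transforms the utility and cost after its main edge by

$$(u,d)\mapsto\big(r+(1-p)u,\;c+(1-p)d\big),\qquad 0\le r\le p,\quad 0\le c\le2.$$

Both maps are nondecreasing and 1-Lipschitz. The stub is a walk of arcs that starts from an entry. *We read walks in this order of evaluation, which is the reverse of the order of play.*

For a walk $C$, write $C(d)$ for its output cost on input cost $d$. It is *allowed from $d$* if every cost it produces obeys the corresponding cap. It is then also allowed from any smaller input. Let $p(C)$ and $r(C)$ be the sums of $p$ and $r$ over its arcs, and call $p(C)$ its *hazard*. Utility moves by at most $p(C)$ along the walk, so on input $u$ the output utility is

$$u+r(C)-p(C)u,\quad\text{with error at most }p(C)^2.\tag{3}$$

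In the order of play, cut the run at a zero-cost entry as soon as its hazard exceeds $\ln(1/\theta)$. This loses at most $\theta$ and leaves hazard at most $\Lambda$. Every cycle has hazard at least $1/H$, so the walk has at most $L=O(nH\Lambda)$ arcs. Divide it into at most $S=O(\Lambda/\theta)$ *segments*, each of which is a single arc or has hazard at most $\theta$.

**Precision:** Let $Z_0$ be a common denominator of $\Gamma$, and put $\omega_0=1/(DZ_0^{nS+1})$. Find the first time that the walk, within a segment of hazard at most $\theta$, returns to a node with a different cost. Until then, each segment visits each node with only one cost. So all costs up to and including that time are multiples of $\omega_0$, and the closed walk between the two visits changes the cost by at least $\omega_0$.

If this closed walk raises the cost, delete it. If it lowers the cost, traverse it twice. Either change loses at most $\theta$. Define the *switch* to be the place of deletion, or the end of the first traversal. Since $1-p\ge4^{-p}$ for $p\le1/2$, every cost produced after the switch is below the corresponding original cost by at least $\sigma=\omega_04^{-\Lambda-1}$.

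Add segment boundaries at the switch, one arc before it, and after the second traversal if there is one. If no such return exists, regard the whole walk as lying before the switch.

Let $\omega=1/(DZ)$ be an integer fraction of $\omega_0$ that is at most a sufficiently small constant times $\sigma/L$. We will make no upward error in cost before the switch, and total error $O(L\omega)\le\sigma$ after it.

**A short description:** For a closed walk $C$ of at most $n$ arcs, let $P$ be the power of two with $p(C)\le P<2p(C)$. Round each arc's $p$ and $r$ down to a multiple of $\theta P/n$. The *signature* of $C$ consists of $P$ and the two rounded sums. Any closed walk of at most $n$ arcs with the same rounded sums at this scale has $p$ and $r$ within $\theta P$ of those of $C$.

Leave single-arc segments alone. Scan each other segment, appending its arcs to a *skeleton*, an initial part of which is frozen. Whenever the unfrozen part closes a simple cycle $C$, let $z$ be the cost that the skeleton alone gives at the start of $C$, ignoring caps. Put $\Delta(C)=C(z)-z$.

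Classify $C$ by its signature, the sign of $\Delta(C)$, and $\lfloor\log_{1+\theta}|\Delta(C)|\rfloor$. Cycles with $|\Delta(C)|\le\omega$ are instead called *neutral* and are classified by signature alone. Since $|\Delta(C)|=O(L)$, there are polynomially many classes. Treat the cycles of each class as follows.

- Leave each of the first $1/\theta$ cycles in the skeleton, and freeze the whole skeleton when it closes.
- Remove all later cycles as they close, numbering them $1,2,\ldots$.
- When the removed cycle has number $k_i$, attach it at the current end of the skeleton as the $i$-th *pump* of its class, and freeze the whole skeleton.

There are polynomially many freezes, so the final skeleton has polynomial length. The new segment follows the skeleton and repeats the $i$-th pump of each class $m_i-m_{i-1}$ times, where $m_0=0$ and

$$m_i=\begin{cases}\lfloor(1-2\theta)k_{i-1}\rfloor&\text{for a positive class,}\\ \lceil(1+4\theta)k_{i+1}\rceil&\text{for a negative class,}\\ k_i&\text{for a neutral class.}\end{cases}$$

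If $k$ cycles of a class were removed, the total number of repetitions differs from $k$ by $O(\theta k+1)=O(\theta)(k+1/\theta)$. So the class's totals of $p$ and $r$ change by $O(\theta)$ times its original hazard. The new segment therefore has hazard at most $2\theta$, and by (3) it loses $O(\theta^2)$. Over all segments, the loss is $O(\theta\Lambda)$.

We next compare costs, giving both segments the same input. At any time in the scan, the original cost equals the skeleton's cost plus a weighted sum of $\Delta(C)$ over the cycles removed so far. Indeed, an arc multiplies the difference between the two costs by $1-p$, and a removal adds $\Delta(C)$ to it. The weights thus lie in $[1-\theta,1]$.

Match each arc of the new segment, including each arc of a pump, with the time it was appended. The cost after this arc equals the skeleton's cost at that time plus a weighted sum of $\Delta(C)$ over the completed pump repetitions. These weights lie in $[1-2\theta,1]$. Suppose that at the matching time a class has reached milestone $k_i$ but not $k_{i+1}$.

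- A positive class has at least $k_i$ terms in the old sum and at most $m_{i+1}\le(1-2\theta)k_i$ in the new one. Since $(1-2\theta)(1+\theta)\le1-\theta$, its contribution has not risen.
- A negative class with $i\ge1$ has fewer than $k_{i+1}$ old terms and at least $(1+4\theta)k_{i+1}$ new ones. Since $(1+4\theta)(1-2\theta)\ge1+\theta$, its contribution has not risen. If $i=0$, it has no old terms, so the same holds.
- Neutral classes contribute error $O(L\omega)$ over the whole walk. Before the switch every $\Delta(C)$ is zero, so costs there are unchanged.

The same comparison applies at the end of the segment. Because arcs are monotone and 1-Lipschitz, the comparisons can be chained across segments. Finally, write out as single arcs any pump repeated fewer than $1/\theta$ times. We now have a feasible walk made of polynomially many single arcs and pumps.

**The search:** We run a dynamic program from the given entries, with one iteration for each single arc or pump in this polynomial bound. We round costs up to multiples of $\omega$, and round utilities down so finely that the total loss is at most $\theta$. For each node and utility, we keep the cheapest entry. An iteration applies every allowed arc to every entry $(v,u,d)$, and also tries pumps as follows.

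Try every signature and every $K=d+k_i\omega/Z_0^n\le1$. Among closed walks at $v$ that have at most $n$ arcs, have these rounded sums, and are allowed from $K$, find one, $C'$, that minimizes $C'(K)$. This takes polynomial time, since it suffices to keep the cheapest prefix for each length, node and pair of partial sums.

For every milestone $N'$ with $N'p(C')\le4\theta$, consider repeating $C'$ exactly $N'$ times. Use (3) as a lower bound on the utility, and record an entry in two cases:

(a) If $K=d$ and $C'(d)\le d$, record cost $d-(1-4\theta)N'(d-C'(d))$.

(b) If $K>d$ and $N'(C'(d)-d)\le K-d$, record cost $K$.

In case (a), the iterates do not increase, and each decrease is at least $1-4\theta$ times the first. In case (b), all iterates stay at most $K$, because $C'(z)-z$ is nonincreasing in $z$. So every recorded entry is valid.

It remains to show that we can match a pump $C$ whose $N\ge1/\theta$ repetitions are allowed from $d$, where $Np(C)\le2\theta$. Use the signature of $C$, and put $\Delta=C(d)-d$.

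If $\Delta\le0$, take $K=d$ and a milestone $N'$ between $N/(1-4\theta)$ and $(1+O(\theta))N$. Case (a) gives cost at most $d+N\Delta\le C^N(d)$.

If $\Delta>0$, then $\Delta\ge\omega/Z_0^n$, and $C^{N-1}(d)-d$ lies between $(1-O(\theta))N\Delta$ and $N\Delta$. So some listed $K\le C^{N-1}(d)$ has $K-d\ge(1-O(\theta))N\Delta$. The cycle $C$ is allowed from this $K$, and hence

$$C'(d)-d\le C(K)-K+p(C')(K-d)\le(1+O(\theta))\Delta.$$

Case (b) applies for a milestone $N'=(1-O(\theta))N$, and gives cost $K\le C^N(d)$.

In both cases the loss in utility is $O(\theta)Np(C)$, which sums to $O(\theta\Lambda)$. Before the switch, the costs being matched are multiples of $\omega$, so rounding up never exceeds them. After it, rounding adds $O(L\omega)$ in total, which the margin $\sigma$ absorbs. □

### 4.3 Long random stretches

Fix $\eta$ below a sufficiently small constant times $\rho$. Let $T=2^J$ be the smallest power of two that is at least $n\lceil H\ln(1/\eta)\rceil$. Play lasts more than $T$ moves with probability at most $\eta$. Put $M=3(n+1)^2+1$ and $\mu=\eta/(2MT)$. Choose $\beta$ so that $\zeta=(n+2)\beta$ is the square of a rational and

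$$\zeta+8\sqrt\zeta\,(J+1)\ln(3/\mu)\le\rho/16.\tag{4}$$

We can take $1/\beta=O(n\rho^{-2}\log^4(nH/\eta))$.

For a rational $K>0$, let $I_K=[(1-\beta)K,K]$. Call a non-leaf $v$ *safe* if $\kappa_v\ge(1+\rho/4)K$. A stub with at least one move is *confined* if its uncut histories end at safe nodes and have labels $b(h)\in I_K$ satisfying

$$b(h)\ge c_v(x)+(1-x)b(h0)+x\,b(h1).$$

At a cut, $b$ is the cost of the attached entry. The label of the initial history is the stub's *budget*.

**Lemma 3.** *Suppose $1/D\le\eta K$. In polynomial time we can compute entries whose costs are multiples of $1/D$ and at most $(1+\rho/8)K$, with the following property. For every confined stub of utility $u$ and budget $b$, some distribution over these entries at the same node has mean utility at least $u-O(\eta)$ and mean cost at most $b$.*

*Proof.* Measure costs in units of $K$. We carry out the following construction for every safe starting node $v^*$ and every $b^*$ on a grid of spacing $\eta$ in $[1-\beta,1]$ that includes $1$. The budget of a confined stub can be raised to such a $b^*\le b+\eta$.

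**A linear program:** A *pattern* $\alpha$ consists of a safe node $v$, a connected component of $X_v$, and an instruction for each edge. The instruction is either to *stay*, which requires a safe successor, or to *exit* to a specified entry.

Each pattern has flows $y_{\alpha0},y_{\alpha1}\ge0$ with sum $y_\alpha$. We require $y_{\alpha1}$ to lie in $y_\alpha$ times the chosen component. The pattern also has label masses $a_\alpha,b_{\alpha0},b_{\alpha1}$. We require $a_\alpha\in y_\alpha[1-\beta,1]$, and $b_{\alpha j}\in y_{\alpha j}[1-\beta,1]$ on a staying edge. On an exit, $b_{\alpha j}$ is $y_{\alpha j}$ times the entry's cost. Extending $c_v$ affinely to $[0,1]$, we also require

$$a_\alpha\ge y_{\alpha0}c_v(0)+y_{\alpha1}c_v(1)+b_{\alpha0}+b_{\alpha1}.$$

Add a source edge into $v^*$ with flow $1$ and mass $b^*$. At each safe node, the sum of the $y_\alpha$ must equal the flow arriving on staying edges and the source edge. Likewise, the sum of the $a_\alpha$ must equal the arriving mass.

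We maximize the sum, over exits, of the flow times the entry's utility. A confined stub gives a feasible solution of value $u$: take the expected number of uses of each pattern and the expected sums of labels.

An optimal solution defines a Markov chain on the nodes with positive flow. The chain draws a pattern with probability proportional to $y_\alpha$ and plays $x=y_{\alpha1}/y_\alpha$. It exits with probability one, so the $y_\alpha$ are its expected numbers of uses, and its utility is at least $u$. This chain is not yet a plan, because drawing a pattern would require a signal.

**The chain's costs stay near 1:** Charge a used pattern $\hat c_\alpha=(a_\alpha-\sum_{j\text{ stays}}b_{\alpha j})/y_\alpha$. This is at least its true immediate cost plus its expected exit cost. Let $V(v)$ be the expected total charge from $v$, and let $V_\alpha$ be the same quantity given that $\alpha$ is drawn first. Conservation of mass gives $V(v^*)=b^*$.

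For a staying or source edge $e$ with flow $f_e>0$, let $b_e$ be its mass divided by its flow, and let $V_e$ be the value of $V$ at its head. Consider a nonempty set $A$ of nodes of the chain. The total charge in $A$ can be computed from conservation of mass or from the equations for $V$. Subtracting the two expressions gives

$$\sum_{e\text{ enters }A}f_e(V_e-b_e)=\sum_{e\text{ leaves }A}f_e(V_e-b_e).$$

Exits do not appear in these sums. The entering flow $f$ is positive and is at least the leaving flow.

Let $z>1$ be a value of $V$, and let $z'$ be the largest among $1$ and the values of $V$ below $z$. For $A=\{V\ge z\}$, the identity gives $f(z-1)\le f(z'-1+\beta)$. So $z-z'\le\beta$, and hence $V\le1+n\beta$.

Similarly, let $z<1-\beta$ be a value of $V$, and let $z'$ be the smallest among $1-\beta$ and the values above $z$. For $A=\{V\le z\}$, we get $f(z-1+\beta)\ge f(z'-1)$. So $z'-z\le\beta$, and hence $V\ge1-(n+1)\beta$.

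Thus $V$ differs from every label by at most $(n+1)\beta$, and $V_\alpha$ differs from $a_\alpha/y_\alpha$ by at most the same amount. All $V(v)$ and $V_\alpha$ therefore lie in $[1-\zeta,1+\zeta]$.

**The draws have a small total effect:** Put $\xi_\alpha=V_\alpha-V(v)$, which has mean zero at each node $v$. Let $\lambda=1/(8\sqrt\zeta)$ and $m_\alpha=1+\lambda\xi_\alpha+\lambda^2\xi_\alpha^2$. Since $|\lambda\xi_\alpha|\le1$, we have $m_\alpha\ge e^{\lambda\xi_\alpha}$.

Define $\psi$ by $\psi(0)=1$, with slope $1/2$ on $[0,1-\zeta]$ and slope decreasing linearly to zero on $[1-\zeta,1+\zeta]$. It is concave and nondecreasing, with values in $[1,2]$. At each node,

$$\mathbb E[m_\alpha\psi(V_\alpha)]\le\psi(V(v))+\mathbb E[\xi_\alpha^2]\Big(-\frac1{8\zeta}+\frac\lambda2+2\lambda^2\Big)\le\psi(V(v)).$$

Set $V=0$ after an exit. By Jensen's inequality and $\hat c_\alpha\ge0$, the value $\psi(V_\alpha)$ is at least the expected value of $\psi(V)$ after the move. Consequently, from any node and over any number of moves,

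$$\mathbb E\Big[\prod m_\alpha\Big]\le2.\tag{5}$$

**Replacing the draws by a schedule:** A *rule* fixes one used pattern at each node of the chain. A *word* is a sequence of rules, one for each move, and it can be played without signals.

A rule has a matrix $\mathbf P$ of staying probabilities, a vector $\mathbf e$ of exit probabilities, a vector $\mathbf r$ of expected exit utilities, a vector $\mathbf c$ of charges, and a diagonal matrix $\mathbf m$ of the factors $m_\alpha$. Associate with the rule the nonnegative block-diagonal matrix with blocks

$$\begin{pmatrix}\mathbf P&\mathbf r\\0&1\end{pmatrix},\qquad\begin{pmatrix}\mathbf P&\mathbf c\\0&1\end{pmatrix},\qquad\begin{pmatrix}\mathbf{mP}&\mathbf{me}\\0&1\end{pmatrix}.$$

The matrix of a word is the product of the matrices of its rules. Its first two blocks give the word's utility and charge. The row sums of its third block give $\mathbb E[\prod m_\alpha]$ under that word.

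Let $B$ be the corresponding matrix of the chain. It is a convex combination of the matrices of polynomially many rules, as we see by drawing the patterns at all nodes from a single uniform random number.

We construct weighted lists of words of lengths $1,2,4,\ldots,T$. The first list comes from this convex combination. Each later list starts as all concatenations of two words from the preceding list, with product weights. We shorten every list in two steps:

1. Use Carathéodory's theorem to keep at most $M$ words, preserving the total weight and the weighted sum of matrices.
2. Round the weights down to multiples of $\mu$, and discard words of weight zero.

At length $2^j$, the weighted sum is entrywise at most $B^{2^j}$. The first block is substochastic, so its deficit $e_j$ in the maximum row-sum norm satisfies $e_0\le M\mu$ and $e_{j+1}\le2e_j+M\mu$. Thus $e_J\le\eta$. From $v^*$, the final words have weighted utility at least $u-2\eta$ and weighted charge at most $b^*$.

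Every retained word has weight at least $\mu$. By (5), it has $\mathbb E[\prod m_\alpha]\le3/\mu$ from every node. Jensen's inequality then gives $\mathbb E[\sum\xi_\alpha]\le\ln(3/\mu)/\lambda$.

Any suffix of a final word is a concatenation of at most $J+1$ retained words. Its expected charge from a node $v$ is at most $V(v)+\mathbb E[\sum\xi_\alpha]$, which by (4) is at most $1+\rho/16$. Now play a final word, follow the attached entry on an exit, and switch to a free plan after $T$ moves. Since all nodes of the chain are safe, this plan is feasible at every history.

To keep numbers short, round each matrix after forming it. Retained matrices have entries $O(1/\mu)$, so errors grow by a factor $O(n/\mu)$ at each of the $J$ levels. Polynomially many bits therefore keep all matrices and weighted sums within $\eta$ of the bounds above. The constant $3$ in $3/\mu$ allows for this error.

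Record the resulting plans as entries, with costs rounded up to multiples of $1/D$ in the original units. Also record a zero-cost entry, and give it the missing weight. The mean cost is at most $b+O(\eta)$. Moving a further $O(\eta)$ fraction of the weight to the zero-cost entry makes it at most $b$. □

## 5 Computing a near-optimal plan

**Theorem 1.** *Given a process and $\epsilon\in(0,1)$, a deterministic algorithm computes a controller for a feasible plan whose utility is within $\epsilon$ of the supremum over feasible plans. Its running time is polynomial in the input length and $1/\epsilon$.*

*Proof.* Put $\rho=\epsilon/(10n)$ and $d_0=\epsilon c_{\min}/10$. Take $k$ as in Lemma 1. For a given $\eta$, take $\beta$ as in Section 4.3, and let

$$\ell=\lceil\log_2(1/\eta)\rceil,\qquad E=4nk+1+\frac{144\ln(2/d_0)}{\beta^2},\qquad R=\lceil10E/\epsilon\rceil.$$

These quantities depend only polylogarithmically on $1/\eta$. We can therefore choose an inverse-polynomial $\eta$ for which $R\ell\eta$ is a sufficiently small constant times $\epsilon$.

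**The algorithm:** Begin with the best free plans and a denominator $D\ge1/(\eta d_0)$. Perform $R$ phases. Each phase first applies Lemma 3 for all $K=d_0(1+\beta/4)^i\le2$, and then applies Lemma 2 a total of $\ell$ times. After each of these $\ell+1$ steps, merge the new entries into the table, round utilities down to multiples of $\eta$, and keep the cheapest entry for each node and utility. Return the entry of greatest utility at the root.

The table has $O(n/\eta)$ entries, and each use of Lemma 2 adds only $\log Z$ to $\log D$. So the running time is polynomial. Every plan is stored as a short list of arcs and pumps, or as a word built by concatenation, with pointers to earlier entries. It can be executed with pointers and binary counters. All entries are feasible, so it remains to bound the loss.

**Checkpoints:** Take a feasible plan within $\eta$ of the supremum, make it free after $T$ moves, and apply Lemma 1. The resulting *reference plan* is within $\epsilon/5+2\eta$ of the supremum. Its initial history is the first checkpoint. Given a checkpoint $h$, we proceed as follows.

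1. If $d(h)<d_0$, then $h$ is *final*.
2. Otherwise, if $h$ is tight, the next checkpoint is the first later history that follows a surprise or has cost below $d_0$.
3. Otherwise, choose a listed $K$ with $(1-2\beta/3)K\le d(h)\le(1-\beta/3)K$. The next checkpoint is the first later history that is tight or has cost outside $I_K$.

Checkpoints of the second kind lie in distinct runs, so their expected number is at most $2nk$. At most $2nk+1$ checkpoints of the third kind, in expectation, are followed by a tight checkpoint.

To count the others, note that $d$ is a supermartingale by (1). For consecutive checkpoints with costs $d$ and $d'$, put $z=(d'-d)/(d+d_0)$. Its conditional mean is at most zero. We always have $\ln(1+z)\le z$. Leaving $I_K$ implies $|z|\ge\beta/6$, and then $\ln(1+z)\le z-\beta^2/144$. Since $\ln(d+d_0)$ has range at most $\ln(2/d_0)$, the expected number of such departures is at most $144\ln(2/d_0)/\beta^2$.

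The expected number of non-final checkpoints is thus at most $E$. There are more than $R$ with probability at most $\epsilon/10$.

**Matching the reference plan:** Let $q_j(h)$ be the conditional probability of more than $j$ non-final checkpoints from $h$ onward, counting $h$. We claim that after $j$ phases, every checkpoint $h$ has an entry at its node with cost at most $d(h)$ and utility at least

$$u(h)-\epsilon/10-\eta-q_j(h)-j\cdot O(\ell\eta).\tag{6}$$

For a final checkpoint, this follows from (2). For a non-final checkpoint and $j=0$, it is trivial. In the remaining case, attach the entries from phase $j-1$ to the next checkpoints after $h$. The averages of $u$ and $q_{j-1}$ over these checkpoints are $u(h)$ and $q_j(h)$. So it suffices to match the resulting stub with loss $O(\ell\eta)$ and cost at most $d(h)$.

If $h$ is tight, this is a feasible 1-stub, and Lemma 2 applies.

Otherwise, every uncut history is non-tight and has reference cost in $I_K$. Its node is safe, because $(1-\beta)/(1-\rho/2)\ge1+\rho/4$. Let $A$ be the set of uncut histories reached by the $\ell$-th surprise after $h$. Each has conditional probability at most $2^{-\ell}\le\eta$.

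The stub below each $g\in A$ is confined, with the reference costs as labels. Lemma 3 supplies a distribution over entries of cost at most $(1+\rho/8)K$. It loses $O(\eta)$ in mean utility and has mean cost at most $d(g)$.

Now optimize all of these distributions together. Maximize expected utility from $h$, subject to the single constraint that their expected cost is at most $\sum_{g\in A}\Pr(g\mid h)d(g)$. At an optimal vertex of this linear program, at most one $g$ uses more than one entry. Give that $g$ a zero-cost entry, which loses at most $\eta$.

We obtain an $\ell$-stub of cost at most $d(h)$. At any of its uncut histories, the cost exceeds the reference cost by at most $(\rho/8+\beta)K$. It is therefore at most $(1+\rho/4)K$, so the stub is feasible.

Applying Lemma 2 once for each level of surprises, from the last to the first, matches this stub with loss $O(\ell\eta)$. Each application can only lower costs, so it preserves feasibility for the next. This proves (6).

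At the root, with $j=R$, the total loss is at most $2\epsilon/5+3\eta+O(R\ell\eta)\le\epsilon$. □

## 6 Complexity results

**Theorem 2.** *Given a turn-based game, its threat values and $\epsilon>0$, we can compute a commitment and an exact best response that give the leader at least* OptCom $-\,\epsilon$. *The time is polynomial in the input length and $1/\epsilon$. The same holds for arbitrary simultaneous-move games when both the output and the benchmark are restricted to pure commitments.*

*Proof.* We represent each round by four steps of a process.

1. A binary tree selects the leader's action $a$, ending at a node $(s,a)$. Its nodes have $X_v=[0,1]$ for mixed commitments and $X_v=\{0,1\}$ for pure ones.
2. A binary tree with $X_v=\{0,1\}$ selects the follower's action $b$.
3. With probability $1/H=1-\gamma$, play ends at a leaf with payoffs $(r_1(s,a,b),r_2(s,a,b))$.
4. Otherwise, a binary tree with fixed probabilities selects the next state, with one path for each possible state.

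A node with only one successor has $X_v=\{0\}$. In both cases of the theorem, the follower knows $a$ whenever he has a choice. So plans correspond exactly to the on-path behavior of a commitment and a pure response, and they give the same payoffs.

At node $(s,a)$, set the cap to $w^*(s,a)-\max_bF(s,a,b)$. This is nonnegative because $\varphi\le w^*$ at every state. All other caps are $1$.

From $(s,a)$, the follower can guarantee $\max_bF(s,a,b)$ by always maximizing $F$. So every commitment with a best response gives a feasible plan.

Conversely, given a feasible plan, let the leader follow it until the follower deviates. After that, she always plays an action attaining the minimum in the definition of $\varphi$. A first deviation at $(s,a)$ earns him at most $\max_bF(s,a,b)$, so following the plan is a best response. Theorem 1 now applies. □

**Theorem 3.** *Computing the values of turn-based discounted zero-sum games reduces in polynomial time to approximating* OptCom *within $1/3$ in turn-based games. Hence* OptCom *has an additive fully polynomial approximation scheme on turn-based games if and only if those values can be computed in polynomial time.*

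*Proof.* Let the follower be the maximizer, with value $\varphi(s)$ at $s$, and give the leader payoff zero throughout. Add an initial state in which he has two choices. One yields $(1,\gamma t)$ forever, for a given $t\in[0,1]$. The other yields $(0,0)$ and leads to $s$.

The leader can induce the first choice exactly when $\varphi(s)\le t$. So OptCom is $1$ in that case and $0$ otherwise. Since $\varphi(s)$ is a rational of polynomial length, binary search determines it. The other direction is Theorem 2. □

**Corollary 1.** *Consider a discounted MDP with two normalized rewards and an attainable lower bound on the expectation of the second. In time polynomial in the input length and $1/\epsilon$, we can find a deterministic history-dependent policy that meets the bound exactly and whose first reward is within $\epsilon$ of the best among such policies.*

*Proof.* Use the construction of Theorem 2 with $X_v=\{0,1\}$ at all decisions. Put the only nontrivial cap on a new root, and apply Theorem 1. □

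**Theorem 4.** *Fix $m$. Consider simultaneous-move games in which, at each state, one player has at most $m$ actions. Suppose we are given a rational stationary strategy that holds the follower within $\delta$ of his minmax value at every state. In time polynomial in the input length, $1/\epsilon$ and $1/\delta$, we can compute a commitment and a pure response that give the leader at least* OptCom $-\,\epsilon$. *At every history on the path of play, the follower gains at most $3\delta$ by deviating.*

*Proof.* Compute the follower's best-response values against the given strategy, and define $F^+$ as we defined $F$, using these values. For a mixed action $x$, let $f_s(x)=\max_b\sum_ax_aF^+(s,a,b)$. Under any commitment and exact best response, $w(h)\ge f_s(x)-\delta$ on the path of play.

We may assume that each $x$ uses at most $m+3$ actions. This is immediate when the leader has at most $m$. Otherwise, Carathéodory's theorem gives such a mixture that preserves $u(h)$, $w(h)$ and all the sums $\sum_ax_aF^+(s,a,b)$. Making this change at every history preserves payoffs, since the discounted evaluation equations have a unique bounded solution.

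Describe a mixture by its ordered support and the probability of each action given that the earlier ones were not chosen. Divide each of these probabilities into intervals of length at most $\delta/(m+3)$. This gives polynomially many *boxes*, on each of which $f_s$ varies by at most $\delta$.

In the process, a tree with $X_v=\{0,1\}$ first selects the follower's action and a box. At the resulting node, we require $w\ge f_s(x^\circ)-2\delta$, where $x^\circ$ is a corner of the box. Nodes whose sets $X_v$ are the box's intervals then draw the leader's action. The round ends as in Theorem 2.

Delete any choice whose requirement exceeds $w^*$ at its node, since no feasible plan uses it. This does not change $w^*$ at any state: the follower's favorite pure action pair survives, because $F^+(s,a,b)\le w^*(s)$.

The on-path behavior of every commitment and exact best response, with supports reduced as above, is feasible. Every feasible plan satisfies $w(h)\ge f_s(x)-3\delta$. Apply Theorem 1, and answer the first deviation with the given stationary strategy. □

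## 7 Conclusion

For turn-based stochastic games, approximating the best commitment without signals is polynomial-time equivalent to solving zero-sum games. This holds with the discount factor in binary and with the follower's incentives satisfied exactly. The reason is that giving up a few unlikely histories creates room in the incentive constraints on all but a few runs, and each of those runs can be compressed into a short list of repeated cycles.

Our polynomial has high degree, and we have not implemented the algorithm. For mixed commitments with simultaneous moves, we need both a bound on the number of actions and a tolerance for the follower. The undiscounted case is also not covered, because our running time depends on $\log(1/(1-\gamma))$.
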